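\documentclass{amsart}
\usepackage{amssymb,amsmath}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\bB}{\mathbb{B}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mB}{\mathbf{B}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mS}{\mathbf{S}}
\newcommand{\mW}{\mathbf{W}}
\newcommand{\mZ}{\mathbf{Z}}
\newcommand{\mub}{\bar{\mu}}
\newcommand{\eps}{\varepsilon}

\title[Girko's Block-Matrix without Hermitian Symmetry]
{The Limiting Spectra of Girko's Block-Matrix without Hermitian Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Oraby gave an integral formula for the iterated limits of the spectral
measure of the Hermitian matrix $\mI_k\otimes\mA_n+\mW_k\otimes\mB_n$. We
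allow arbitrary complex matrices and let $n$ and $k$ grow together. Assume
that $\mW_k$ has a limiting spectral law $\omega$ whose logarithmic potential
is finite $\omega$-almost everywhere. We find a necessary and sufficient
condition for the formula to hold, in probability, for all blocks that are
independent of $\mW_k$ and whose pencils $\mA_n+t\mB_n$ have limiting spectral
laws. The condition is $n=o(k)$ if $\mW_k$ is the cyclic shift and $n=o(k^2)$
if it is a uniform permutation matrix. It imposes no restriction on $n$ if
$\mW_k$ is Haar unitary, or if $\sqrt k\,\mW_k$ has i.i.d.\ entries with mean
zero, variance one and a bounded density.
\end{abstract}

\maketitle

\section{Introduction and main result}

Girko's block-matrix is built from a matrix $\mW_k$ of order $k$ and two
matrices $\mA_n,\mB_n$ of order $n$, called the blocks, by the rule
$$\bB_{n,k}=\mI_k\otimes\mA_n+\mW_k\otimes\mB_n .$$
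Girko \cite{Girko} treated it by means of his canonical equations. Oraby
\cite{Oraby} then showed that, for Hermitian matrices, its limiting spectral
distribution is a mixture of those of the matrices $\mA_n+t\mB_n$. He assumed
convergence of all moments and compact supports, and he took the limits in $n$
and $k$ one after the other.

In this paper we drop the Hermitian symmetry, the convergence of moments and
the compact supports, and we take the two limits simultaneously. The mixture
formula can then fail. Under a mild assumption on the limiting law of $\mW_k$,
the main theorem says exactly when it holds for all independent blocks. The
proof uses logarithmic potentials. It is followed by propositions in which the
criterion is worked out for unitary, Wigner and i.i.d.\ matrices $\mW_k$.

For a complex matrix $\mA$ of order $n$ we write
$\mu_{\mA}=\frac1n\sum_i\delta_{\lambda_i}$, where the eigenvalues $\lambda_i$
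are counted with algebraic multiplicity. Convergence of measures is always
weak convergence, and $D(\zeta,s)$ is the open disc with center $\zeta$ and
radius $s$. Our two hypotheses are the weak forms of those in \cite{Oraby}.
\begin{enumerate}
\item[(i)] $\mu_{\mW_k}\to\omega$ in probability, where $\omega$ is a
non-random probability measure on $\bC$.
\item[(ii)] For $\omega$-almost every $t$, $\mu_{\mA_n+t\mB_n}\to\psi(t;\cdot)$
in probability, where $\psi(t;\cdot)$ is a non-random probability measure on
$\bC$.
\end{enumerate}
The kernel $\psi$ is measurable, being the limit of $\bE\mu_{\mA_n+t\mB_n}$,
so we may define
\begin{equation}\label{nu}
\nu(dz)=\int\psi(t;dz)\,\omega(dt).
\end{equation}
We call $\omega$ \emph{admissible} if
$$\int\bigl|\log|t-\zeta|\bigr|\,\omega(dt)<\infty
\qquad\text{for $\omega$-almost every }\zeta .$$
This holds if $\omega$ has compact support and
$\omega(D(\zeta,s))\le Cs^\alpha$ for some $\alpha>0$ and all $\zeta,s$. The
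semicircle law, the circular law and the uniform law on a circle are examples.

For $r>0$ and $1\le n\le\infty$ put $\ell_{r,n}(w)=\min\{n,\log^+(r/|w|)\}$.
For a finite measure $\sigma$ on $\bC$ put
\begin{align}
U_{r,n}\sigma(\zeta)&=\int\ell_{r,n}(t-\zeta)\,\sigma(dt)
=\int_{re^{-n}}^{r}\sigma(D(\zeta,s))\,\frac{ds}{s},\label{U}\\
\Lambda_{r,n}(\sigma)&=\int\min\{1,U_{r,n}\sigma\}\,d\sigma .\notag
\end{align}
The number $\Lambda_{r,n}(\sigma)$ is nondecreasing in $r$ and $n$. It measures
the concentration of $\sigma$ on the scales between $re^{-n}$ and $r$. Finally,
$\mub_k=\bE\mu_{\mW_k}$ is the mean spectral measure of $\mW_k$.

\begin{thm}\label{main}
Let $\{\mW_k\}$ be complex random matrices satisfying {\rm(i)} with $\omega$
admissible, and let $n(k)\to\infty$. The following statements are equivalent.
\begin{enumerate}
\item[(a)] The mean spectral measures satisfy
\begin{equation}\label{L}\tag{L}
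\lim_{r\downarrow0}\,\limsup_{k\to\infty}\,\Lambda_{r,n(k)}(\mub_k)=0 .
\end{equation}
\item[(b)] For every $f\in C_c(\bC)$,
$$\sup_{\mA,\mB}\ \bE\left|\int f\,d\mu_{\mI_k\otimes\mA+\mW_k\otimes\mB}
-\iint f\,d\mu_{\mA+t\mB}\,\omega(dt)\right|\longrightarrow0,$$
where the supremum is over all non-random complex matrices of order $n(k)$.
\item[(c)] For all complex random blocks $\{(\mA_n,\mB_n)\}$ that are
independent of $\{\mW_k\}$ and satisfy {\rm(ii)},
\begin{equation}\label{limit}
\mu_{\bB_{n(k),k}}\longrightarrow\nu\qquad\text{in probability.}
\end{equation}
\item[(d)] The limit \eqref{limit} holds for all non-random blocks that satisfy
{\rm(ii)} and have uniformly bounded operator norms.
\end{enumerate}
If $\omega(\bR)=0$, they are also equivalent to {\rm(d)} restricted to
Hermitian blocks.
\end{thm}

\begin{rem}
If \eqref{L} holds with $n(k)$ replaced by $\infty$, then it holds for every
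$n(k)$. The limit in (c) is then a double limit as $\min\{n,k\}\to\infty$.
Theorem \ref{main} can also be applied to each realization of $\{\mW_k\}$. This
gives almost sure results with no independence assumption, as in Proposition
\ref{wigner}(3).
\end{rem}

\begin{rem}
Some condition is needed even when all three matrices are unitary. Let $\mS_n$
be the cyclic shift, with entries $1$ at the positions $(j,j+1)$ modulo $n$,
and let $\mZ_n$ be the diagonal matrix of the $n$th roots of unity. Take
$\mW_k=\mS_k$, $\mA_n=-\mZ_n\mS_n$ and $\mB_n=\mS_n$. Then
$\det(z-\mA_n-t\mB_n)=z^n-(t^n-1)$. Since $|t^n-1|^{1/n}\to1$ for almost every
$t$ on the unit circle, $\nu$ is the uniform law on that circle. Yet
$\bB_{k,k}$ is nilpotent, by \eqref{mixture} below.
\end{rem}

When all three matrices are Hermitian there is no such obstruction. The next
statement is much more elementary than Theorem \ref{main}, and it contains
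\cite[Theorem 1]{Oraby}.

\begin{thm}\label{herm}
Let $\mA_n$, $\mB_n$, $\mW_k$ be Hermitian random matrices with any joint law.
Suppose that $\mu_{\mW_k}\to\omega$ a.s.\ and that
$\mu_{\mA_n+t\mB_n}\to\psi(t;\cdot)$ a.s.\ for each real $t$, the limits being
non-random probability measures. Then almost surely $\mu_{\bB_{n,k}}\to\nu$ as
$\min\{n,k\}\to\infty$, and both iterated limits equal $\nu$.
\end{thm}

The closest earlier results are those of Girko and Oraby. Girko's theorem, as
described in \cite{Oraby}, lets both indices grow. It requires non-random real
symmetric blocks, $\mB_n$ positive definite, and a symmetric matrix $\mW_k$ of
random signs. Hermitian block-matrices with a fixed number of blocks were
studied further in \cite{Oraby2,ROBS}. Fan and Ma \cite{FanMa} treat a Hermitian
Kronecker model, built from Wigner matrices, in which both factors grow. In the
non-Hermitian case, Alt, Erd\H{o}s, Kr\"uger and Nemish \cite{AEKN} locate the
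spectrum of Kronecker random matrices with one factor of bounded size.
Convergence to the Brown measure has recently been proved for fixed polynomials
in several classes of random matrices \cite{CKMYZ,Han}. In Theorem \ref{main},
by contrast, the coefficients of $\mW_k$ are non-normal matrices of growing size
and arbitrary norm, and $\mW_k$ need not belong to any particular ensemble. We
know of no earlier limit theorem in this setting. The theorem does not cover
limits $\omega$ with atoms, since these are not admissible.

Several ideas in the proof are borrowed. The use of logarithmic potentials for
non-Hermitian spectra goes back to Girko; see \cite{BC}. Controlling the image
of a test function under an algebraic correspondence through the degree alone
is standard in complex dynamics \cite{DKW,DS}. The nearest-point argument in
Lemma \ref{points} is the classical proof of the generalized maximum principle
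\cite{Landkof}. Our counterexamples are periodic tridiagonal matrices of
Hatano--Nelson type; compare \cite{GK}.

\section{Proofs of Theorems \ref{main} and \ref{herm}}

Bringing $\mW$ to triangular form makes $\mI\otimes\mA+\mW\otimes\mB$ block
triangular. Hence
\begin{equation}\label{mixture}
\mu_{\mI\otimes\mA+\mW\otimes\mB}=\int\mu_{\mA+t\mB}\,\mu_{\mW}(dt).
\end{equation}
Given a pair $(\mA,\mB)$ and a continuous real function $f$, we write
$$F(t)=\int f\,d\mu_{\mA+t\mB},\qquad
F_r(t)=\frac1{\pi r^2}\int_{D(t,r)}F(s)\,d^2s .$$
We define $G$ and $G_r$ from a function $g$ in the same way. The function $F$
is continuous. If $f$ is bounded, then $F_r$ is bounded by $\|f\|_\infty$ and
has Lipschitz constant at most $2\|f\|_\infty/r$. We shall often use that, under
weak convergence, integrals converge uniformly over any family of uniformly
bounded and uniformly Lipschitz functions.

Two lemmas allow us to replace $F$ by $F_r$.

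\begin{lem}\label{points}
Let $\sigma$ be a probability measure, let $m\le n<\infty$, and let
$\zeta_1,\dots,\zeta_m\in\bC$. Then
$$\int\min\Bigl\{1,\frac1n\sum_{j=1}^m\log^+\frac r{|t-\zeta_j|}\Bigr\}
\,\sigma(dt)\le2\,\Lambda_{2r,n}(\sigma)^{1/2}.$$
\end{lem}

\begin{proof}
Put $\eps=\Lambda_{2r,n}(\sigma)^{1/2}>0$. We may assume $\eps<1$. The set
$E=\{U_{2r,n}\sigma\le\eps\}$ is closed, and $\sigma(E^c)\le\eps$ by Markov's
inequality. Given $\zeta\in\bC$, let $\zeta'$ be a point of $E$ nearest to it.
For $t\in E$ we have $|t-\zeta'|\le2|t-\zeta|$, so
$$\int_E\ell_{r,n}(t-\zeta)\,\sigma(dt)\le U_{2r,n}\sigma(\zeta')\le\eps .$$
The integrand in the lemma is at most $\frac1n\sum_j\ell_{r,n}(t-\zeta_j)$.
Therefore $E$ and $E^c$ each contribute at most $\eps$.
\end{proof}

\begin{lem}\label{smooth}
For each $f\in C_c^2(\bC)$ there is a constant $C_f$, depending only on $f$,
such that
$$\int|F-F_r|\,d\sigma\le C_f\,\Lambda_{2r,n}(\sigma)^{1/4}$$
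for all $n$, all complex matrices $\mA,\mB$ of order $n$, all $r>0$ and all
probability measures $\sigma$.
\end{lem}

\begin{proof}
Write $\mu_t=\mu_{\mA+t\mB}$, let $\mu_t^r$ be the mean of $\mu_s$ over
$s\in D(t,r)$, and set
$$V(t,z)=\int\log|z-w|\,(\mu_t^r-\mu_t)(dw).$$
We estimate $V$ first as a function of $t$ and then as a function of $z$.

Suppose that $z$ is not an eigenvalue of $\mA$. Then $P(s)=\det(z-\mA-s\mB)$ is
a nonzero polynomial with at most $n$ zeros $\zeta_j(z)$, and
$\int\log|z-w|\,\mu_s(dw)=\frac1n\log|P(s)|$. The mean of $\log|s-\zeta|$ over
$D(t,r)$ lies between $\log|t-\zeta|$ and $\log\max\{|t-\zeta|,r\}$. Hence
\begin{equation}\label{V}
0\le V(t,z)\le\frac1n\sum_j\log^+\frac r{|t-\zeta_j(z)|}.
\end{equation}
Let $\lambda$ be normalized area on a disc containing the support of $f$, and
put $\eta(t)=\int\min\{1,V(t,z)\}\,\lambda(dz)$. Lemma \ref{points} and Fubini's
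theorem give
\begin{equation}\label{eta}
\int\eta\,d\sigma\le2\,\Lambda_{2r,n}(\sigma)^{1/2}.
\end{equation}

Now fix $t$. The variance of $z\mapsto\log|z-w|$ under $\lambda$ is bounded
uniformly in $w$. For $w$ in the doubled disc this follows from the local square
integrability of the logarithm. For other $w$ the oscillation is at most
$\log3$. Let $v=\int V(t,z)\,\lambda(dz)$, which is finite. By Minkowski's
inequality, $\|V(t,\cdot)-v\|_{L^2(\lambda)}\le C$. The set $\{z:V(t,z)>1\}$ has
$\lambda$-measure at most $\eta(t)$, so
$$v\le\eta(t)+\int_{\{V>1\}}V\,d\lambda
\le\eta(t)+v\,\eta(t)+C\sqrt{\eta(t)} .$$
If $\eta(t)\le\frac12$, this yields $v\le C'\sqrt{\eta(t)}$. Since $V\ge0$, we
then get
$$|F_r(t)-F(t)|=\frac1{2\pi}\left|\int\Delta f(z)\,V(t,z)\,d^2z\right|
\le C_f\sqrt{\eta(t)} .$$
If $\eta(t)>\frac12$, a bound of the same form follows from
$|F_r-F|\le2\|f\|_\infty$. The Cauchy--Schwarz inequality and \eqref{eta} finish
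the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{main}}]
Hypothesis (i) implies $\mub_k\to\omega$. Admissibility and dominated
convergence give
\begin{equation}\label{adm}
\lim_{r\downarrow0}\Lambda_{r,\infty}(\omega)=0,\qquad
\lim_{R\to\infty}\omega(|t|\ge R)\,\log R=0 .
\end{equation}
By Lemma \ref{smooth} and uniform approximation, every $f\in C_c(\bC)$ satisfies
\begin{equation}\label{unif}
\lim_{r\downarrow0}\ \sup_{n,\mA,\mB}\int|F-F_r|\,d\omega=0 .
\end{equation}

\smallskip\noindent
(a)$\Rightarrow$(b). It suffices to consider real $f\in C_c^2(\bC)$. Let
$d_{BL}$ be the bounded Lipschitz distance and let $r\le1$. Write
$F=(F-F_r)+F_r$, and apply Lemma \ref{smooth} to $\mub_k$ and to $\omega$. After
enlarging $C_f$ we obtain, for all non-random $\mA,\mB$ of order $n$,
\begin{multline*}
\bE\left|\int F\,d(\mu_{\mW_k}-\omega)\right|\\
\le C_f\Bigl(\Lambda_{2r,n}(\mub_k)^{1/4}+\Lambda_{2r,\infty}(\omega)^{1/4}
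+\frac1r\,\bE\,d_{BL}(\mu_{\mW_k},\omega)\Bigr).
\end{multline*}
By \eqref{mixture}, the left side is the expectation in (b). Let $k\to\infty$
and then $r\downarrow0$.

\smallskip\noindent
(b)$\Rightarrow$(c). Let $f\in C_c(\bC)$, and form $F$ from the blocks of order
$n(k)$. Conditioning on the blocks, (b) gives
$\bE|\int f\,d\mu_{\bB_{n(k),k}}-\int F\,d\omega|\to0$. By (ii) and dominated
convergence, $\bE|\int F\,d\omega-\int f\,d\nu|\to0$. Since $\nu$ is a
probability measure, \eqref{limit} follows.

\smallskip\noindent
(c)$\Rightarrow$(d) is immediate, and so is the Hermitian version of (d).

\smallskip\noindent
(d)$\Rightarrow$(a). We treat both versions at once. In the \emph{Hermitian
case} we assume that $\omega(\bR)=0$ and that (d) holds for Hermitian blocks,
and all pairs $(\mA,\mB)$ below are understood to be Hermitian.

Suppose that \eqref{L} fails. Then there is a subsequence of indices $k$, on
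which $n=n(k)$ is strictly increasing, and there are radii $r_k\to0$ such that
the measures
$$\beta_k=\min\{1,U_{r_k,n}\mub_k\}\cdot\mub_k$$
have total masses bounded away from zero. Since $\beta_k\le\mub_k$, we may also
assume that $\beta_k\to\beta$, where $\beta\ne0$ and $\beta\le\omega$. From now
on $k$ runs through this subsequence. In Steps 1 and 2 we consider any sequence
of non-random pairs $(\mA,\mB)$ of orders $n(k)$ whose norms are bounded by a
constant $K\ge1$. The dependence of $F$ and $G$ on $k$ is not displayed.

\smallskip\noindent
\emph{Step 1: removing hypothesis} (ii). We claim that
\begin{equation}\label{step1}
\int G\,d(\mub_k-\omega)\longrightarrow0\qquad\text{for every }g\in C_c(\bC).
\end{equation}
For fixed $f\in C_c(\bC)$ and $r$, the functions $F_r$ form a relatively compact
subset of $L^1(\omega)$, by the Arzel\`a--Ascoli theorem. By \eqref{unif}, so do
the functions $F$. Thus every subsequence has a further subsequence along which
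$F$ converges $\omega$-a.e.\ for all $f$ in a countable dense subset of
$C_c(\bC)$. The measures $\mu_{\mA+t\mB}$ are supported in $|z|\le K(1+|t|)$.
Along this subsequence they therefore converge to a probability measure
$\psi(t;\cdot)$ for $\omega$-a.e.\ $t$.

We extend this subsequence of pairs to all large orders. If $n$ is a missing
order, let $n'$ be the largest order in the subsequence with $n'\le\sqrt n$. Take
the direct sum of $\lfloor n/n'\rfloor$ copies of the pair of order $n'$, and
complete it by a zero block. This changes the spectral measures by at most
$n^{-1/2}$ in total variation, so the extended sequence satisfies (ii). By (d)
and \eqref{mixture}, $\int G\,d\mub_k\to\int g\,d\nu$ along the subsequence. By
dominated convergence $\int G\,d\omega$ has the same limit. This proves
\eqref{step1}.

\smallskip\noindent
\emph{Step 2: localization.} For the rest of the proof let
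$$f(z)=\log\max\{|z|,\tfrac14\},\qquad\phi(x)=\max\{x,-\log2\}.$$
By Jensen's formula,
\begin{equation}\label{jensen}
F(t)=\frac1{2\pi n}\int_0^{2\pi}
\log\bigl|\det\bigl(\tfrac14e^{i\vartheta}-\mA-t\mB\bigr)\bigr|\,d\vartheta ,
\end{equation}
and so $F\le F_r$ by \eqref{V}. We claim that, for every disc $D$ with
$\omega(\partial D)=0$,
\begin{equation}\label{step2}
\int_D\phi(F)\,d(\mub_k-\omega)\longrightarrow0 .
\end{equation}

Take $R$ with $D\subset D(0,R)$, and put $M=\log(K(R+2))$ and $g=\min\{f,M\}$.
Then $g-M\in C_c(\bC)$. For $r\le1$ we have $G=F$ and $G_r=F_r$ on $D(0,R)$.
Since $F_r-F\ge0$,
$$\int_D|F_r-F|\,d\mub_k\le\int(G_r-G)\,d\mub_k+(M+\log4)\,\mub_k(|t|\ge R).$$
By \eqref{step1} and the Lipschitz bound on $G_r$, the first term on the right
is $\int(G_r-G)\,d\omega+o(1)$. Let $k\to\infty$, then $r\downarrow0$, and then
$R\to\infty$. Using \eqref{unif} and \eqref{adm}, we find
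$$\lim_{r\downarrow0}\,\limsup_k\int_D|F_r-F|\,d\mub_k=0 .$$
The same holds with $\omega$ in place of $\mub_k$, by \eqref{unif} applied to
$g-M$. For fixed $r$, the functions $\phi(F_r)$ are uniformly bounded and
uniformly Lipschitz on $D$, and $\mub_k|_D\to\omega|_D$. As $\phi$ is
$1$-Lipschitz, \eqref{step2} follows.

\smallskip\noindent
\emph{Step 3: the test blocks.} Choose $t_0$ in the support of $\beta$. In the
Hermitian case $\beta(\bR)=0$, so we can take $t_0\notin\bR$, and we put
$t_1=\bar t_0$ and $\kappa=1$. Otherwise we put $t_1=t_0+1$ and $\kappa=0$. Let
$h=|t_1-t_0|$. Choose $0<\delta\le1/200$ so that $D=D(t_0,\delta h)$ satisfies
$\omega(\partial D)=0$.

Let $m=\lfloor\theta n\rfloor$, where $\theta\in(0,\frac12]$ is a constant to be
fixed in Step 4. Take any points $\zeta_1,\dots,\zeta_m\in D$, and put
$\zeta_j=t_1$ for $m<j\le n$. With $\mZ=\operatorname{diag}(\zeta_j)$ and the
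cyclic shift $\mS=\mS_n$, define $\mA$ and $\mB$ by
$$\mA+t\mB=\frac1h\bigl[(t-\mZ)\mS+\kappa\,\mS^*(t-\mZ^*)\bigr].$$
These matrices have uniformly bounded norms, and they are Hermitian if
$\kappa=1$. The entries of $\mA+t\mB$ at $(j,j+1)$ and $(j+1,j)$ are
$$b_j=(t-\zeta_j)/h,\qquad c_j=\kappa\,(t-\bar\zeta_j)/h .$$
For $n\ge3$, expansion over permutations gives
$$\det(z-\mA-t\mB)=\sum_Jz^{\,n-2|J|}\prod_{j\in J}(-b_jc_j)
-\prod_{j=1}^nb_j-\prod_{j=1}^nc_j ,$$
where $J$ runs over the subsets of $\mathbb Z/n\mathbb Z$ with no two
consecutive elements.

Let $t\in D$. For $j\le m$ we have $|b_j|\le2\delta$ and $|c_j|\le1+2\delta$.
For $j>m$ we have $|b_j|\le1+\delta$ and $|c_j|\le\delta$. Thus
$|b_jc_j|\le3\delta$, and for $|z|=\frac14$ the sum over $J$ has modulus at most
$4^{-n}(1+48\delta)^n\le3^{-n}$. Also
$|\prod c_j|\le(\delta(1+2\delta))^{n/2}\le3^{-n}$. Hence
$$\Bigl|\det(z-\mA-t\mB)+\prod_jb_j\Bigr|\le2\cdot3^{-n}
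\qquad(t\in D,\ |z|=\tfrac14).$$
Put
$$p(t)=\frac1n\sum_{j=1}^n\log\frac{|t-\zeta_j|}h=\frac1n\log\Bigl|\prod_jb_j\Bigr|.$$
By \eqref{jensen}, $F(t)=p(t)+o(1)$ if $p(t)\ge-\log2$, and
$F(t)\le-\log2+o(1)$ otherwise. So $\phi(F)=\phi(p)+o(1)$, uniformly on $D$ and
in the points $\zeta_j$. These points may be chosen freely for each $k$.
Therefore \eqref{step2} gives
\begin{equation}\label{sup}
\sup_{\zeta_1,\dots,\zeta_m\in D}
\left|\int_D\phi(p)\,d(\mub_k-\omega)\right|\longrightarrow0 .
\end{equation}

Fix $0<r\le\delta h$. Define $p^r$ like $p$, with $|t-\zeta_j|$ replaced by
$\max\{|t-\zeta_j|,r\}$ for $j\le m$. Then
$$p=p^r-X,\qquad X(t)=\frac1n\sum_{j=1}^m\log^+\frac r{|t-\zeta_j|}.$$
The functions $p^r$ are uniformly bounded and uniformly Lipschitz on $D$, so
\eqref{sup} also holds for $p^r$. On $D$ we have $p^r\le\log(1+\delta)$, and
hence $0\le\phi(p^r)-\phi(p)\le\min\{1,X\}$. Subtracting the two versions of
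\eqref{sup} and applying Lemma \ref{points} to $\omega$, we obtain
\begin{equation}\label{upper}
\limsup_k\ \sup_{\zeta_1,\dots,\zeta_m\in D}
\int_D\bigl(\phi(p^r)-\phi(p)\bigr)\,d\mub_k
\le2\,\Lambda_{2r,\infty}(\omega)^{1/2}.
\end{equation}

\smallskip\noindent
\emph{Step 4: a random choice of the points.} Let $D'=D(t_0,\delta h/2)$. Then
$\omega(D)\ge\beta(D')>0$. For $t\in D$ put
$$q(t)=\frac\theta{\omega(D)}\int_D\log\frac{|t-\zeta|}h\,\omega(d\zeta)
+(1-\theta)\log\frac{|t-t_1|}h .$$
The integral is finite $\beta$-a.e.\ by admissibility, and the last logarithm is
at least $\log(1-\delta)$. We can therefore fix $\theta$ so small that
$$\gamma:=\beta\bigl(D'\cap\{q>-\tfrac14\}\bigr)>0 .$$
Neither $\theta$ nor $\gamma$ depends on $r$. Define $q^r$ like $q$, with
$|t-\zeta|$ replaced by $\max\{|t-\zeta|,r\}$ in the integral. It is continuous
and $q^r\ge q$. So $O=D'\cap\{q^r>-\frac14\}$ is open and $\beta(O)\ge\gamma$.

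Now draw $\zeta_1,\dots,\zeta_m$ independently from $\mub_k$ conditioned on $D$.
Uniformly in $t\in D$, the mean of $p^r(t)$ tends to $q^r(t)$ and its variance is
at most $C_r/n$. Thus $\bP(p^r(t)<-\frac12)\to0$ uniformly on $O$. When
$p^r(t)\ge-\frac12$,
$$\phi(p^r(t))-\phi(p(t))=\min\{X(t),\,p^r(t)+\log2\}\ge\tfrac16\min\{1,X(t)\}.$$

Let $t\in O$, and let $k$ be so large that $r_k\le\min\{r,\delta h/2\}$ and
$m\ge\theta n/2$. The variables $Y_j=\ell_{r_k,n}(t-\zeta_j)/n$, $j\le m$, are
independent and take values in $[0,1]$. Their sum is at most $X(t)$. Put
$u=U_{r_k,n}\mub_k(t)$. Since $D(t,r_k)\subset D$, we have
$\sum_j\bE Y_j\ge\theta u/2$. The inequalities
$\min\{1,x\}\ge1-e^{-x}\ge\frac12\min\{1,x\}$, valid for $x\ge0$, now give
$$\bE\min\{1,X(t)\}\ge1-\prod_j\bigl(1-\tfrac12\bE Y_j\bigr)
\ge1-e^{-\theta u/4}\ge\frac\theta8\min\{1,u\}.$$
Integrating over $O$, we conclude that
$$\liminf_k\ \bE\int_D\bigl(\phi(p^r)-\phi(p)\bigr)\,d\mub_k
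\ge\frac\theta{48}\liminf_k\beta_k(O)\ge\frac{\theta\gamma}{48}.$$
By \eqref{adm}, this contradicts \eqref{upper} for small $r$. Hence \eqref{L}
holds.
\end{proof}

\begin{rem}
The implications (a)$\Rightarrow$(b)$\Rightarrow$(c) used only the first limit in
\eqref{adm}. They need no assumption on the tails of $\omega$.
\end{rem}

\begin{proof}[\textbf{Proof of Theorem \ref{herm}}]
We work on the event of probability one on which $\mu_{\mW_k}\to\omega$ and
$\mu_{\mA_n+t\mB_n}\to\psi(t;\cdot)$ for all rational $t$. Let $\eps>0$. By
tightness there is $M$ such that, for all $n$, each of $\mA_n$ and $\mA_n+\mB_n$
has at most $\eps n$ eigenvalues outside $[-M,M]$. So $\mB_n$ is the sum of a
Hermitian matrix of norm at most $2M$ and one of rank at most $2\eps n$.

For $f\in C_c^1(\bR)$ put $F^{(n)}(t)=\int f\,d\mu_{\mA_n+t\mB_n}$. Weyl's
perturbation inequality and interlacing give
$$|F^{(n)}(t)-F^{(n)}(s)|\le2M\,\|f'\|_\infty\,|t-s|+2\eps\,\|f'\|_{L^1}.$$
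Thus the $F^{(n)}$ are equicontinuous, and they converge locally uniformly to a
continuous function $F^{(\infty)}$. This function is non-random, because its
values at the rationals are. Hence $F^{(\infty)}(t)=\int f(x)\,\psi(t;dx)$ for
every real $t$. Since $\{\mu_{\mW_k}\}$ is tight,
$\int|F^{(n)}-F^{(\infty)}|\,d\mu_{\mW_k}\to0$ as $n\to\infty$, uniformly in
$k$. Also $\int F^{(\infty)}\,d\mu_{\mW_k}\to\int f\,d\nu$. By \eqref{mixture}
the double limit is $\nu$. The limits in one index exist as well, so the
iterated limits agree with it.
\end{proof}

\section{Applications}

We now determine, or bound, the growth of $n=n(k)\to\infty$ that \eqref{L} allows
for several choices of $\mW_k$. In each case $\omega$ is admissible. We take
$r\le1$ throughout.

\begin{lem}\label{tests}
Let $\mu$ be a probability measure on $\bC$.
\begin{enumerate}
\item If $0\le\sigma\le\mu$, then
$\Lambda_{r,n}(\mu)\le1-\sigma(\bC)+\sup_\zeta U_{r,n}\sigma(\zeta)$.
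\item If $\mu$ is carried by $N$ points, then
$\Lambda_{r,n}(\mu)\ge\frac12\min\{1,n/(2N)\}$.
\end{enumerate}
\end{lem}

\begin{proof}
For (1), write $\mu=(\mu-\sigma)+\sigma$ and use
$\int U_{r,n}\mu\,d\sigma=\int U_{r,n}\sigma\,d\mu$. For (2), the atoms of mass at
least $1/(2N)$ carry at least half of $\mu$, and $U_{r,n}\mu\ge n/(2N)$ at each
of them.
\end{proof}

\subsection{Unitary Matrices}
The following three sequences have the same limit $\omega$, the uniform law on
the unit circle. Since $\omega(\bR)=0$, Hermitian blocks already violate
\eqref{limit} whenever \eqref{L} fails.

\begin{prop}\label{unitary}\mbox{}
\begin{enumerate}
\item If $\mW_k$ is the cyclic shift, \eqref{L} holds if and only if $n=o(k)$.
\item If $\mW_k$ is a uniformly random permutation matrix, \eqref{L} holds if and
only if $n=o(k^2)$.
\item If $\mW_k$ is Haar unitary, \eqref{L} holds with $n=\infty$.
\end{enumerate}
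\end{prop}

\begin{proof}
(1) The measure $\mub_k$ is uniform on the $k$th roots of unity. Thus
$\mub_k(D(\zeta,s))\le C(s+1/k)$, and $U_{r,n}\mub_k\le C(r+n/k)$ by \eqref{U}.
The converse follows from Lemma \ref{tests}(2).

(2) A cycle of length $j$ contributes the $j$th roots of unity, and the expected
number of such cycles is $1/j$. The expected total number of cycles is
$O(\log k)$, which gives (i). A root of unity of exact order $q\le k$ has
$\mub_k$-mass
$$\frac1k\sum_{j\le k,\ q\mid j}\frac1j\le\frac{1+\log(k/q)}{kq}.$$
So the roots of order at most $\eps k$ have total mass at most
$\eps(2+\log(1/\eps))$. Let $\sigma$ be the restriction of $\mub_k$ to the other
roots. They are $k^{-2}$-separated and each has mass at most $C_\eps k^{-2}$.
Hence $\sigma(D(\zeta,s))\le C'_\eps(s+k^{-2})$ and
$U_{r,n}\sigma\le C'_\eps(r+n/k^2)$. As $\eps$ is arbitrary, Lemma
\ref{tests}(1) shows that $n=o(k^2)$ is sufficient. It is necessary by Lemma
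\ref{tests}(2), because $\mub_k$ is carried by at most $k^2$ points.

(3) Hypothesis (i) is classical, and $\mub_k=\omega$ by rotation invariance.
\end{proof}

\subsection{Wigner Matrices}
The next proposition includes Girko's matrices of random signs. Here $\omega$ is
the semicircle law, and the blocks are arbitrary complex matrices.

\begin{prop}\label{wigner}
Let $\sqrt k\,\mW_k$ be real symmetric, with entries on and above the diagonal
that are independent copies of a subgaussian variable $\xi$ of mean zero and
variance one.
\begin{enumerate}
\item There is $c=c(\xi)>0$ such that \eqref{L} holds if $n\le\exp(k^c)$. If
$\xi=\pm1$, then \eqref{L} fails unless $n=o(k\,2^{k(k+1)/2})$.
\item If $\xi$ has a bounded density, \eqref{L} holds with $n=\infty$.
\item If $n=o(k)$ and the convergence in {\rm(ii)} is almost sure, then
\eqref{limit} holds almost surely, however the blocks depend on $\{\mW_k\}$. If
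$n\ne o(k)$, then for almost every fixed realization of $\{\mW_k\}$ there are
bounded blocks that satisfy {\rm(ii)} and violate \eqref{limit}.
\end{enumerate}
\end{prop}

\begin{proof}
By \cite{Bai}, the Kolmogorov distance from $\mub_k$ to $\omega$ is
$O(k^{-1/4})$. The same is true of $\mu_{\mW_k}$ almost surely. Indeed, changing
one row and the matching column moves the distribution function by at most
$2/k$. A deviation of $k^{-1/4}$ from the mean at a given point therefore has
probability at most $2e^{-\sqrt k/2}$, by the bounded differences inequality.
Apply this at $k$ equally spaced quantiles of $\omega$, and use the
Borel--Cantelli lemma.

Both measures thus give mass at most $C(s+k^{-1/4})$ to every disc of radius $s$.
For fixed $L$, the radii $s\ge k^{-L}$ contribute at most
$Cr+CLk^{-1/4}\log k$ to \eqref{U}. It remains to treat the smaller radii.

(1) Apply \cite[Theorem 1.2]{Vershynin} on the event that the diagonal entries
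of $\mW_k$ lie in $[-1,1]$, whose complement has exponentially small
probability. For some $c'>0$ and all real $x$, it gives
$$\bP\bigl(\operatorname{dist}(x,\operatorname{spec}\mW_k)\le s\bigr)
\le C(ks)^{1/9}+Ce^{-k^{c'}}.$$
The right side also bounds $\mub_k(D(\zeta,s))$. The radii $s<k^{-2}$ therefore
contribute at most $Ck^{-1/9}+Cne^{-k^{c'}}$, and any $0<c<c'$ will do. For
signs, $\mub_k$ is carried by at most $k\,2^{k(k+1)/2}$ points, and Lemma
\ref{tests}(2) applies.

(2) By Wegner's estimate \cite{Wegner}, a bound on the density of the diagonal
entries is also a bound on the density of $\mub_k$. So
$\mub_k(D(\zeta,s))\le C\sqrt k\,s$, and the radii $s<k^{-2}$ contribute $o(1)$.

(3) By \cite[Theorem 2.6]{NTV} there is $L$ such that, with probability
$1-O(k^{-2})$, all gaps between the eigenvalues of $\mW_k$ exceed $2k^{-L}$.
Almost surely for large $k$, the radii $s<k^{-L}$ thus contribute at most $n/k$
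to $U_{r,n}\mu_{\mW_k}$. If $n=o(k)$, almost every realization of $\{\mW_k\}$,
viewed as a non-random sequence, satisfies \eqref{L}. By Fubini's theorem almost
every realization of the blocks satisfies (ii). Now apply Theorem \ref{main} to
each realization. If $n\ne o(k)$, no realization satisfies \eqref{L}, by Lemma
\ref{tests}(2), and so statement (d) fails.
\end{proof}

For random signs, part (1) shows that some restriction on $n$ is unavoidable even
for non-random blocks. We have not determined where the threshold lies between
the two bounds.

\subsection{Matrices with Independent Entries}
Let the entries of $\sqrt k\,\mW_k$ be independent copies of a complex variable
$\xi$ with $\bE\xi=0$ and $\bE|\xi|^2=1$. By the circular law \cite{TV},
hypothesis (i) holds with $\omega$ uniform on the unit disc.

\begin{prop}\label{iid}
For these matrices \eqref{L} holds if $n\le\exp(k^{1/2000})$. If $\xi$ has a
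bounded density on $\bR$ or on $\bC$, then \eqref{L} holds with $n=\infty$.
\end{prop}

\begin{proof}
Since $\mub_k(|\zeta|>2)\to0$, it suffices to bound
$U_{r,n}\mub_k(\zeta)=\bE\,U_{r,n}\mu_{\mW_k}(\zeta)$ uniformly in $|\zeta|\le2$.
Let $s_1\ge\dots\ge s_k$ be the singular values of $\mW_k-\zeta$. Jain's theorem
\cite[Theorem 1.1]{Jain}, with the shift $-\zeta\sqrt k\,\mI_k$ and the parameter
$\alpha=2^{-k^{0.001}}$, gives for large $k$
\begin{equation}\label{smin}
\bP\bigl(s_k\le e^{-k^{0.003}}\bigr)\le C\,2^{-k^{0.001}}.
\end{equation}
Moreover, with probability $1-O(k^2e^{-k^{0.01}})$,
\begin{equation}\label{smid}
s_{k-i}\ge c\,i/k\qquad\text{for all }4k^{0.99}\le i<k .
\end{equation}
We recall the argument of Tao and Vu for \eqref{smid}. By
\cite[Proposition 5.1]{TV}, a row of $\sqrt k\,\mW_k$ is at distance at least
$\frac12\sqrt{k-d}$ from a fixed subspace of dimension $d\le k-k^{0.99}$, except
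with probability $O(e^{-k^{0.01}})$. Delete the last $\lfloor i/2\rfloor$ rows of
$\mW_k-\zeta$. For each remaining row, apply the bound to the span of the other
remaining rows and the coordinate vector that carries its shift. This shows that
the row is at distance at least $\frac12(\lfloor i/2\rfloor/k)^{1/2}$ from the
span of the others. The sum of the inverse squares of these distances equals the
sum of the inverse squares of the singular values of the remaining matrix. By
interlacing, $\frac i2\,s_{k-i}^{-2}\le Ck^2/i$, which is \eqref{smid}.

Let $\mathcal E$ be the event that \eqref{smid} holds and
$s_k>e^{-k^{0.003}}$. Then $\bP(\mathcal E^c)\le C2^{-k^{0.001}}$. By Weyl's
product inequalities, the product of the $j$ smallest moduli of eigenvalues of a
matrix is at least the product of its $j$ smallest singular values. On
$\mathcal E$ we therefore have
$$U_{r,\infty}\mu_{\mW_k}(\zeta)\le\frac1k\sum_{i=1}^k\log^+\frac r{s_i}
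\le Cr+Ck^{-0.007}.$$
The complement of $\mathcal E$ contributes at most $n\,\bP(\mathcal E^c)$ to the
expectation. This proves the first claim.

Suppose now that $\xi$ has a bounded density, so that
$\sup_a\bP(|\xi-a|\le u)\le Cu$. If $s_k\le u$, some row of $\mW_k-\zeta$ lies
within $\sqrt k\,u$ of the span of the others. A unit normal to that span has a
coordinate of modulus at least $k^{-1/2}$. Conditioning on all entries except the
corresponding one, and summing over the rows, we get
$\bP(s_k\le u)\le Ck^{5/2}u$. Hence $\log^+(1/s_k)$ has second moment
$O(\log^2k)$. Since $U_{r,\infty}\mu_{\mW_k}(\zeta)\le\log^+(1/s_k)$, the
Cauchy--Schwarz inequality shows that $\mathcal E^c$ contributes $o(1)$.
\end{proof}

We end with a non-Hermitian counterpart of \cite[Proposition 1]{Oraby}.

\begin{cor}
Let $\sqrt n\,\mA_n$, $\sqrt n\,\mB_n$ and $\sqrt k\,\mW_k$ be three independent
sequences of matrices, each with i.i.d.\ entries from a fixed law of mean zero
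and variance one. Suppose that $n(k)\to\infty$, and that either
$n(k)\le\exp(k^{1/2000})$ or the entries of $\mW_k$ have a bounded density. Then
$\mu_{\bB_{n(k),k}}$ converges in probability to the law with density
$$\frac1\pi\log\frac2{\max\{1,|z|^2\}},\qquad|z|\le\sqrt2 .$$
\end{cor}

\begin{proof}
By the circular law, (ii) holds with $\psi(t;\cdot)$ uniform on the disc
$|z|^2\le1+|t|^2$. Proposition \ref{iid} and Theorem \ref{main} give
\eqref{limit}. With $x=|t|^2$, formula \eqref{nu} shows that for $|z|\le\sqrt2$
the density of $\nu$ is $\frac1\pi\int_{(|z|^2-1)^+}^1\frac{dx}{1+x}$.
\end{proof}

\end{document}
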